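# From Pointwise Concentration to Learning Self-Attention: Short Proofs of the Markov Correspondence and Its Fast Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Ildiz, Huang, Li, Rawat and Oymak showed that a single attention layer is equivalent to a context-conditioned Markov chain. They also showed that the layer is identifiable exactly when certain co-occurrence graphs are connected, and that maximum likelihood then learns it at rate $K^2\log(n/(K\delta))/n$. We give short, self-contained proofs of all three theorems. The main simplification concerns the last one, which has the longest proof. If a convex empirical loss has its minimizer in the wrong place, then it differs from the population loss on a set of substantial volume. A scalar Chernoff bound, integrated over the parameter, shows that this is unlikely. The argument needs no net, no derivative of the loss, and no vector or matrix concentration. It also improves the excess risk bound to $O((K^2+\log(1/\delta))/n)$ with an absolute constant.

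## 1 Introduction

An attention layer generates a token by weighing the tokens of its prompt against a query. Ildiz et al. [1] observed that, under a weight-tying assumption, this is one step of a Markov chain whose transitions are reweighted by the token frequencies of the prompt. They call the model a *context-conditioned Markov chain* (CCMC). Their three theorems build on one another: the equivalence leads to a criterion for consistency, which leads to a finite sample guarantee.

Most of their technical work goes into the last step. It uses a Hessian computation for strict convexity, a local strong convexity constant, a Lipschitz estimate, McDiarmid's inequality, a covering bound, a comparison of two concentric spheres, and a smoothness estimate from another paper. This suggests a question:

> **Q:** Is it enough to know that the loss is convex and that it concentrates at each fixed weight matrix?

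We show that these two facts and an elementary quadratic bound suffice. No result of [1] is assumed.

- **Equivalence (Sec 2).** Attention weights and transition log-odds are related by inner products with one basis. This gives existence and uniqueness together in [1, Theorem 2.6].
- **Consistency (Sec 3).** We prove [1, Theorem 3.4] in a few lines from Gibbs' inequality. The graph argument is the one in [1].
- **Sample complexity (Sec 4).** A short volume argument replaces the uniform convergence analysis behind [1, Theorem 4.2 and Corollary 4.3], and gives stronger bounds.

## 2 Setup: Attention Weights and Transition Odds

**Notation.** The vocabulary is $[K]=\{1,\dots,K\}$ with $K\ge2$. We write $\mathbb S$ for the softmax and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. A prompt $X=(x_1,\dots,x_L)$ has *query* $x_L$. Its *keys* are $x_1,\dots,x_L$ for self-attention, and $x_1,\dots,x_{L-1}$ (with $L\geq 2$) for cross-attention. All results below hold for both models. Let $m_j=m_j(X)$ be the fraction of keys equal to $j$.

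### 2.1 The Context-Conditioned Chain

Let $P$ be a transition matrix whose $k$-th column is the probability vector $(\pi_{k1},\dots,\pi_{kK})$. Call $P$ *positive* if all its entries are. Given a prompt with query $k$, the CCMC outputs $y$ with probability

$$\mathbb P_P(y\mid X)=\frac{m_y\,\pi_{ky}}{\sum_j m_j\,\pi_{kj}}. \tag{1}$$

### 2.2 Generating Tokens with Attention

Let $E\in\mathbb R^{K\times d}$ have the token embeddings $e_j^\top$ as rows, and let the prediction head $C\in\mathbb R^{K\times d}$ have rows $c_j^\top$. Stack the key embeddings of $X$ as the rows of $\mathbf X$. The layer with weights $W\in\mathbb R^{d\times d}$ outputs $y$ with probability

$$p_W(y\mid X)=c_y^\top\mathbf X^\top\,\mathbb S(\mathbf XWe_{x_L}).$$

We keep the assumption of [1] throughout.

**Assumption 2.1.** $CE^\top=I_K$. In particular, the embeddings are linearly independent.

Under this assumption, $c_y$ adds up the softmax weights of the keys equal to $y$. So, for a prompt with query $k$,

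$$p_W(y\mid X)=\frac{m_y\exp(e_y^\top We_k)}{\sum_j m_j\exp(e_j^\top We_k)}. \tag{2}$$

The parameter space is $\mathcal S_E=\operatorname{span}\{(e_i-e_j)e_k^\top: i,j,k\in[K]\}$.

**Theorem 2.2 (Equivalence).** *For each positive $P$, exactly one $W\in\mathcal S_E$ satisfies $p_W(y\mid X)=\mathbb P_P(y\mid X)$ for all $X$ and $y$. Conversely, each $W\in\mathbb R^{d\times d}$ satisfies this identity for exactly one positive $P$. Moreover, $\dim\mathcal S_E=K(K-1)$.*

Appendix A gives the proof. It shows that prompts of any one length with at least two keys already force uniqueness.

## 3 Consistency: Which prompts determine the layer?

Draw $X$ from a distribution with finite support $\Omega$, and draw $y$ from $p_{W^{\rm GT}}(\cdot\mid X)$. By Theorem 2.2, the same conditional law comes from a unique positive $P^{\rm GT}$ and from a unique $W_\star\in\mathcal S_E$. If $W^{\rm GT}\in\mathcal S_E$, then $W_\star=W^{\rm GT}$. The population losses are

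$$\mathcal L(W)=\mathbb E[-\log p_W(y\mid X)],\qquad \mathcal L(P)=\mathbb E[-\log\mathbb P_P(y\mid X)].$$

We set $\mathcal L(P)=\infty$ if the denominator in (1) vanishes for some $X\in\Omega$.

**Definition 3.1.** Let $\Omega_k$ consist of the prompts in $\Omega$ with query $k$. The *co-occurrence graph* $\mathcal G^{(k)}$ on $[K]$ joins two tokens when both are keys of one prompt in $\Omega_k$.

**Theorem 3.2 (Consistency).** *The matrix $P^{\rm GT}$ minimizes $\mathcal L$ over all transition matrices. It is the only minimizer if and only if every $\mathcal G^{(k)}$ is connected. The same two statements hold for $W_\star$ over $\mathcal S_E$.*

See Appendix B for the proof.

## 4 Finite Sample Guarantees from a Volume Argument

Given $n$ independent copies $(X_i,y_i)$ of $(X,y)$, consider

$$\widehat W_n=\arg\min_{W\in\mathcal S_E}\widehat{\mathcal L}_n(W),\qquad \widehat{\mathcal L}_n(W)=-\frac1n\sum_{i=1}^n\log p_W(y_i\mid X_i).$$

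**Assumption 4.1.** Every $\mathcal G^{(k)}$ is connected.

**The loss increment.** For $\Delta\in\mathcal S_E$, define the centered change of logit and its size by

$$z_\Delta(X,y)=e_y^\top\Delta e_{x_L}-\mathbb E[e_y^\top\Delta e_{x_L}\mid X],\qquad \|\Delta\|_\star=(\mathbb E z_\Delta^2)^{1/2}.$$

By (2), adding $\Delta$ to $W_\star$ multiplies the output probabilities by $e^{z_\Delta}$ and renormalizes them. Therefore

$$\ell_\Delta(X,y):=\log\frac{p_{W_\star}(y\mid X)}{p_{W_\star+\Delta}(y\mid X)}=\log\mathbb E[e^{z_\Delta}\mid X]-z_\Delta(X,y). \tag{3}$$

This is convex in $\Delta$, being a log-sum-exp of linear functions minus a linear function.

If $\|\Delta\|_\star=0$, then (3) gives $\mathcal L(W_\star+\Delta)=\mathcal L(W_\star)$, so $\Delta=0$ by Theorem 3.2 and Assumption 4.1. Hence $\|\cdot\|_\star$ is a norm on $\mathcal S_E$, namely the Fisher information norm. The constants

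$$B=\max_{\|\Delta\|_\star=1}\ \max_{(X,y)}|z_\Delta(X,y)|,\qquad \lambda=\min_{\|\Delta\|_F=1}\|\Delta\|_\star^2$$

are thus finite and positive. Here $\Delta$ ranges over $\mathcal S_E$ and $(X,y)$ over pairs of positive probability. With $e_{\max}=\max_j\|e_j\|_2$, we have $1\le B\le 2e_{\max}^2/\sqrt\lambda$.

**Theorem 4.2 (Sample complexity).** *Under Assumptions 2.1 and 4.1, let $\delta\in(0,1)$ and $n\ge 8000B^2(K^2+\log(1/\delta))$. With probability at least $1-\delta$, the minimizer $\widehat W_n$ exists, is unique, and satisfies*

$$\mathcal L(\widehat W_n)-\mathcal L(W_\star)\le\|\widehat W_n-W_\star\|_\star^2\le 8000\,\frac{K^2+\log(1/\delta)}{n}.$$

The definition of $\lambda$ turns this into a bound on the weights.

**Corollary 4.3.** *If also $W^{\rm GT}\in\mathcal S_E$, then on the same event*

$$\|\widehat W_n-W^{\rm GT}\|_F^2\le\frac{8000}{\lambda}\cdot\frac{K^2+\log(1/\delta)}{n}.$$

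Theorem 4.2 is proved in Appendix C. The idea is as follows. Suppose a point on the boundary of a ball around $W_\star$ fits the sample at least as well as $W_\star$. Shrink the ball tenfold toward that point. By convexity, the empirical excess loss cannot be accurate both at a point of the ball and at its image. It is therefore inaccurate on at least a $10^{-K^2}$ fraction of the ball, while the expected fraction is exponentially small in $n$ for a fixed radius.

**Recovering the original statements.** Our sample size condition implies $n\ge3K$, so $K^2+\log(1/\delta)\le K^2\log(n/(K\delta))$. Hence Theorem 4.2 and Corollary 4.3 of [1] follow for $n\ge R_0K^2$, where

$$R_0=8000B^2\big(1+K^{-2}\log(1/\delta)\big).$$

The statement in [1] does not display the dependence of $R_0$ on $\log(1/\delta)$, but the threshold in its proof has it, and it cannot be avoided. To see this, take a pair $(X,y)$ of probability $q>0$ whose prompt has two distinct keys. With probability $q^n$ every sample equals this pair. Then $\widehat{\mathcal L}_n$ is positive with infimum zero, so it has no minimizer.

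The shorter proof does not worsen the dependence on the model. The threshold in [1] scales with $e_{\max}^4/\alpha^2$, where $\alpha\le\lambda$ is a local strong convexity constant. Under the normalization $e_{\max}=1$ we have $\lambda\le1$, so $B^2\le4/\lambda\le4/\alpha^2$. Both thresholds can depend on $K$ through these constants. The excess risk bound of [1] also hides $\alpha^{-2}$ and a factor depending on the prompt length, whereas the constant in Theorem 4.2 is absolute.

## 5 Related Work

**Attention and Markov models.** The CCMC model and the three theorems are due to Ildiz et al. [1], the closest earlier work. Convexity of the loss was observed by Li et al. [2]. The equivalence proof in [1] solves a linear system for each query, treats the projection onto $\mathcal S_E$ in a separate lemma, and proves uniqueness by contradiction. We keep its idea of testing on prompts with two distinct keys and replace these three steps by a choice of basis.

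**Choice models.** For a fixed query, (1) is a Luce choice model [3] with repeated alternatives. The role of connectivity in such models is classical [4]. Error bounds in terms of comparison graphs appear, for example, in Vojnovic and Yun [5]. Li and Xu [6] treat the unconstrained estimator for pairwise comparisons through a score expansion and a fixed-point argument.

**Fast rates for likelihood estimators.** Rates of order dimension$/n$ without a logarithm are known for regular parametric models, so our contribution is the proof rather than the form of the rate. Spokoiny [7] uses quadratic bracketing and uniform deviation bounds. The more elementary method of Bach [8] and Ostrovskii and Bach [9] avoids empirical processes. For random designs it needs concentration of the gradient vector, concentration of the Hessian matrix, and self-concordance to compare Hessians at nearby points. Our Lemma C.1(i) is an elementary counterpart of the quadratic bounds in these works. We need it only for the population loss, and we concentrate only a scalar average at a fixed parameter.

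**Convexity and volume.** Trapping the minimizer of a convex function by its values on a sphere is standard, and is also used in [1]. Hjort and Pollard [10] combine this device with the fact that pointwise convergence of convex functions is locally uniform. Lemma C.2 serves as a finite sample substitute for that fact. The idea of shrinking a convex body toward a distinguished point and comparing volumes is borrowed from the regret analyses of Blum and Kalai [11] and Hazan, Agarwal and Kale [12]. We apply it to the set where the empirical loss is inaccurate.

## 6 Discussion

The finite sample proof uses attention only through identity (3), identifiability, and the dimension of $\mathcal S_E$. It therefore applies to any well-specified, identifiable multinomial logit model with finite support. We have not optimized the numerical constant or the sample size threshold. The lemmas of [1] on single trajectories and positional encodings are separate from its three theorems and are not treated here.

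## References

1. M. E. Ildiz, Y. Huang, Y. Li, A. S. Rawat and S. Oymak. From self-attention to Markov models: Unveiling the dynamics of generative transformers. arXiv:2402.13512, 2024.
2. Y. Li, Y. Huang, M. E. Ildiz, A. S. Rawat and S. Oymak. Mechanics of next token prediction with self-attention. arXiv:2403.08081, 2024.
3. R. D. Luce. *Individual Choice Behavior*. Wiley, 1959.
4. D. R. Hunter. MM algorithms for generalized Bradley–Terry models. *Annals of Statistics* 32, 2004.
5. M. Vojnovic and S.-Y. Yun. Parameter estimation for Thurstone choice models. arXiv:1705.00136, 2017.
6. Y. Li and H. Xu. Error bounds for statistical estimators in BTL model with parametric multivariate utility functions. arXiv:2609.26326, 2026.
7. V. Spokoiny. Parametric estimation. Finite sample theory. *Annals of Statistics* 40, 2012.
8. F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics* 4, 2010.
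9. D. M. Ostrovskii and F. Bach. Finite-sample analysis of M-estimators using self-concordance. arXiv:1810.06838, 2018.
10. N. L. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. Preprint, 1993.
11. A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning* 35, 1999.
12. E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning* 69, 2007.

## A Proofs for Section 2

**Proof of Theorem 2.2.** Put $A_{jk}=(e_j-e_k)e_k^\top$. The matrices $A_{jk}$ with $j\ne k$ form a basis of $\mathcal S_E$. They span it because $(e_i-e_j)e_k^\top=A_{ik}-A_{jk}$ and $A_{kk}=0$. They are independent because the only nonzero off-diagonal entry of $CA_{jk}C^\top$ is at $(j,k)$.

The laws (1) and (2) agree on all prompts if and only if

$$\langle W,A_{jk}\rangle=\log(\pi_{kj}/\pi_{kk})\qquad\text{for all }j\ne k. \tag{4}$$

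Indeed, (4) says that $\exp(e_j^\top We_k)$ is proportional to $\pi_{kj}$ as $j$ varies, which is sufficient. For necessity, compare the odds of $j$ against $k$ on a prompt $(j,k,\dots,k)$ with at least two keys.

Any prescribed inner products with a basis determine exactly one element of a Euclidean space. So, given $P$, system (4) has exactly one solution $W\in\mathcal S_E$. Given $W$, it determines each column of a positive $P$ up to scale, and the column sum fixes the scale. ∎

## B Proofs for Section 3

**Proof of Theorem 3.2.** Whenever $\mathcal L(P)$ is finite,

$$\mathcal L(P)-\mathcal L(P^{\rm GT})=\mathbb E\,\mathrm{KL}\big(\mathbb P_{P^{\rm GT}}(\cdot\mid X)\,\big\|\,\mathbb P_P(\cdot\mid X)\big).$$

By Gibbs' inequality this is nonnegative, and it vanishes exactly when the two laws agree for every $X\in\Omega$. By (1), $P$ is therefore a minimizer exactly when, for every $k$, the ratio $\rho_k(j)=\pi_{kj}/\pi^{\rm GT}_{kj}$ is a positive constant on the keys of each prompt in $\Omega_k$.

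If $\mathcal G^{(k)}$ is connected, this makes $\rho_k$ constant on $[K]$. Both columns sum to one, so $\rho_k\equiv1$.

If some $\mathcal G^{(k)}$ is disconnected, double the entries of the $k$-th column of $P^{\rm GT}$ on one component and renormalize. The keys of each prompt in $\Omega_k$ lie in a single component, so this gives a second positive minimizer.

The bijection of Theorem 2.2 preserves the loss and carries these conclusions to $\mathcal S_E$. ∎

*Remark.* Attention always yields a positive $P^{\rm GT}$. The appendix of [1] also states an extension to zero entries, asking only that the tokens of positive probability be connected. That extension needs a further hypothesis: for self-attention with $\Omega_1=\{(2,1)\}$, the first columns $(\frac12,\frac12,0)$ and $(\frac13,\frac13,\frac13)$ give the same data.

## C Proofs for Section 4

Write the population and empirical excess losses as

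$$R(\Delta)=\mathbb E\ell_\Delta=\mathcal L(W_\star+\Delta)-\mathcal L(W_\star),\qquad \widehat R(\Delta)=\frac1n\sum_{i=1}^n\ell_\Delta(X_i,y_i).$$

Both are continuous, convex, and zero at the origin. Fix $0<r\le1/B$, and let $\mathcal B=\{\Delta\in\mathcal S_E:\|\Delta\|_\star\le r\}$. Let $D=K(K-1)$, and let $\operatorname{vol}$ be Lebesgue measure on $\mathcal S_E$, scaled so that $\operatorname{vol}(\mathcal B)=1$. The random set of inaccurate points is

$$\mathcal A=\{\Delta\in\mathcal B:\ |\widehat R(\Delta)-R(\Delta)|\ge r^2/20\}.$$

### C.1 Two Supporting Lemmas

**Lemma C.1 (A fixed point of the ball).** *For each $\Delta\in\mathcal B$:*

*(i) $\frac14\|\Delta\|_\star^2\le R(\Delta)\le\|\Delta\|_\star^2$;*

*(ii) $\mathbb P(\Delta\in\mathcal A)\le2e^{-nr^2/3200}$.*

**Proof.** Both parts use the inequality

$$1+s+s^2/3\le e^s\le1+s+s^2\qquad(|s|\le1). \tag{5}$$

Write $z=z_\Delta$, $v=\mathbb E[z^2\mid X]$ and $\psi=\log\mathbb E[e^z\mid X]$, so that $\ell_\Delta=\psi-z$ by (3). We have $\mathbb E[z\mid X]=0$ and $|z|\le Br\le1$. Hence (5) gives

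$$v/4\le\log(1+v/3)\le\psi\le v\le1.$$

Taking expectations proves (i).

For (ii), let $\xi=\ell_\Delta-R(\Delta)=(\psi-\mathbb E\psi)-z$. Then $|\xi|\le2$. Since $\mathbb E[\psi z]=0$ and $\psi^2\le v$, we also have $\mathbb E\xi^2\le\mathbb E\psi^2+\mathbb Ez^2\le2r^2$. By (5), $\mathbb Ee^{\pm\xi/80}\le1+r^2/3200$. Independence and Markov's inequality give, for either sign,

$$\mathbb P\Big(\pm\big(\widehat R(\Delta)-R(\Delta)\big)\ge\frac{r^2}{20}\Big)\le e^{-nr^2/1600}\,e^{nr^2/3200}=e^{-nr^2/3200}.\qquad∎$$

**Lemma C.2 (Shrinking the ball).** *If $\widehat R(U)\le0$ for some $U$ with $\|U\|_\star=r$, then $\operatorname{vol}(\mathcal A)\ge1/(1+10^D)$.*

**Proof.** Let $T(V)=0.9\,U+0.1\,V$. For $V\in\mathcal B$, the triangle inequality gives $0.8r\le\|T(V)\|_\star\le r$. By Lemma C.1(i), $R(T(V))\ge0.16r^2$ and $R(V)\le r^2$. If neither $V$ nor $T(V)$ were in $\mathcal A$, convexity would give the contradiction

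$$0.11r^2<\widehat R(T(V))\le0.9\,\widehat R(U)+0.1\,\widehat R(V)<0.105r^2.$$

Thus $\mathcal B\subseteq\mathcal A\cup T^{-1}(\mathcal A)$. The map $T^{-1}$ multiplies volume by $10^D$, so $1\le(1+10^D)\operatorname{vol}(\mathcal A)$. ∎

### C.2 Proof of Theorem 4.2

Take $r^2=8000(K^2+\log(1/\delta))/n$. The hypothesis on $n$ says exactly that $r\le1/B$. By Fubini's theorem and Lemma C.1(ii),

$$\mathbb E\operatorname{vol}(\mathcal A)=\int_{\mathcal B}\mathbb P(\Delta\in\mathcal A)\,d\operatorname{vol}(\Delta)\le2e^{-nr^2/3200}.$$

Lemma C.2 and Markov's inequality now give

$$\mathbb P\big(\widehat R\le0\text{ somewhere on }\partial\mathcal B\big)\le2(1+10^D)e^{-nr^2/3200}\le10^{K^2}e^{-2.5K^2}\delta^{2.5}\le\delta,$$

where we used $D\le K^2-2$ and $e^{2.5}>10$.

Outside this event, $\widehat R>0$ on $\partial\mathcal B$. Since $\widehat R$ is convex and $\widehat R(0)=0$, it is also positive everywhere outside $\mathcal B$. Its minimum over the compact set $\mathcal B$ is therefore global, and every minimizer $\widehat\Delta$ lies in $\mathcal B$. By Lemma C.1(i),

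$$R(\widehat\Delta)\le\|\widehat\Delta\|_\star^2\le r^2.$$

This is the stated bound for $\widehat W_n=W_\star+\widehat\Delta$.

Finally, if there were two minimizers, $\widehat R$ would be constant on the segment between them. Being real-analytic, it would be constant on the whole line through them, which is impossible because all minimizers lie in $\mathcal B$. ∎
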